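# Prediction Under Separation: Sharp Rates for Cauchy and Student-*t* Priors in High Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a logistic regression has many more predictors than observations, the data are separated and the prior largely determines the fit. Ghosh, Li and Mitra (2018) found that default Cauchy priors yield very large coefficients under separation, and raised the question of whether they might still predict well. We answer this question when $s$ unknown predictors out of $p\gg n$ are relevant and the others are conditionally Gaussian. For independent Student-$t$ priors with fixed scales and $\nu\ne4$ degrees of freedom, we find the exact order of the average excess logarithmic score, apart from a term of order at most $s\log p/n$. It is $1/\log(p/n)$ for Cauchy priors and $n/p$ for $\nu>4$, with transitions at $\nu=2$ and $\nu=4$. The upper bounds for $\nu<4$ assume conditionally independent irrelevant predictors. For $\nu>4$ and $p\ge n^2$, the posterior attains the minimax rate of sparse regression, although the prior is neither sparse nor tuned and the posterior mean is inflated by a factor of order $\sqrt p$. In contrast, predicted probabilities converge to $1/2$ under normal and multivariate Cauchy priors. For $p\gg n\log^2p$, so do those based on the posterior mode under any independent Student-$t$ prior.

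## 1 Introduction

A default prior for logistic regression must cope with separation, under which no finite maximum likelihood estimate exists (Albert and Anderson 1984). Gelman et al. (2008) proposed independent Cauchy priors with fixed scales, and summarized the posterior by its mode. Ghosh et al. (2018) characterized the datasets for which these priors give finite posterior means. Karakuş and Eyüpoğlu (2026) extended this to all posterior moments, and Grazzi et al. (2026) developed a sampler for such heavy tailed posteriors. This work describes the posterior for a fixed dataset, and does not tell us which prior predicts best.

Ghosh et al. (2018) examined prediction empirically, comparing Cauchy, $t_7$ and normal priors under both the full posterior and its mode. They considered the objection that the huge coefficients produced by Cauchy priors might be useful for prediction, and found no such advantage in an example with separation. They recommended normal priors under separation, with $t_7$ priors and the Cauchy mode as alternatives. They also anticipated that separation would become more common as the number of predictors $p$ grows relative to the sample size $n$.

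We carry out this comparison theoretically for $p\gg n$. The priors considered put almost no mass near sparse vectors, so the posterior fits the noise in the responses. Contraction theorems for sparse logistic regression (Wei and Ghosal 2020; Jeong and Ghosal 2021) therefore do not apply, as they need priors that concentrate near zero when $p$ grows. Sáenz and Sur (2026) describe posterior marginals in a different regime, with $p$ proportional to $n$. We show that the large coefficients are what allows the posterior to learn. The irrelevant predictors together act as a latent normal error of very large variance. Polynomial tails let the relevant coefficients grow to the same scale at little prior cost, while normal tails do not. If the tails are too heavy, the latent error is carried by too few predictors, and accuracy is lost.

The closest earlier results concern benign overfitting (Bartlett et al. 2020) by maximum margin classifiers. For isotropic Gaussian predictors and one relevant variable, Donhauser et al. (2022) showed that maximum $\ell_r$-margin classifiers attain the minimax rate up to logarithmic factors, when $r\in(1,2)$ is matched to the growth of $p$. They also showed that every separating hyperplane has squared directional error at least of order $n/p$. Stojanovic et al. (2022) found the order $1/\log(p/n)$ for $r=1$. Shamir (2022) observed that benign overfitting can change the loss that is implicitly minimized, and this happens here too. We obtain the rate $s\log p/n+n/p$ from a single fixed prior, with no additional logarithmic factor, for growing sparsity $s$ and correlated predictors.

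Our proofs borrow ideas from the study of the perceptron and of spin glasses (Gardner 1988; Talagrand 2011). These are comparing an integral with its mean over the design, combining second moments with concentration, and adding one observation. The low cost of large coefficients under heavy tails is also exploited by Agapiou and Castillo (2024). The blocks in Appendix C resemble the superposition codes of Joseph and Barron (2012).

Section 2 contains the results for Student-$t$ priors. Section 3 treats normal priors, multivariate Cauchy priors and posterior modes. Section 4 discusses the implications and limitations. All proofs are in the Appendix.

## 2 Prediction Under Independent Student-*t* Priors

We first describe the setting. We then state the main theorem on the logarithmic score, followed by results on predicted probabilities and on the size of the coefficients.

### 2.1 Model and Assumptions

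Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)\in\mathbb R^p\times\{0,1\}$. The analyst fits
$$P(y=1\mid x,\beta)=F(x^T\beta),\qquad F(t)=e^t/(1+e^t).$$
After a reordering that the analyst does not know,
$$x=(w,\;Bw+\Omega^{1/2}z),\qquad w\in\mathbb R^s,\quad z\in\mathbb R^d,\quad s\ge1,\quad s+d=p.$$
We split $\beta=(\alpha,\theta)$ in the same way. The vector $w$ holds the relevant predictors, and may include an intercept and binary variables. For a fixed $K\ge1$ we assume the following.

- **(A1)** $z\sim N(0,I_d)$ is independent of $(w,y)$, $\|B\|\le K$, and the eigenvalues of $\Omega$ lie in $[1/K,K]$.
- **(A2)** For every unit vector $a$, $E\exp\{(a^Tw)^2/K\}\le2$ and $E(a^Tw)^2\ge1/K$.
- **(A3)** The probit risk $-E\log\Phi\{(2y-1)w^Tb\}$ attains its minimum $\ell_*$ at a point $b_*$ with $\|b_*\|\le K$.
- **(A4)** $p\ge C_0n$ and $s\log p\le n/C_0$, for a sufficiently large constant $C_0$.

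By (A1) and (A4), the data are completely separated with probability one. In this section the prior $\Pi$ makes the $\beta_j$ independent $t_\nu(0,\sigma_j)$. The scales lie in $[1/K,K]$, and the components of $\theta$ share one scale. This includes the scales 10 and 2.5 of Gelman et al. (2008). Positive constants $c,C,C_0$ depend only on $K$, $\nu$ and, where it appears, $\kappa$.

The posterior predictive probability and the best probit prediction are
$$\hat\pi_n(x)=E\{F(x^T\beta)\mid\text{data}\},\qquad \pi_*(x)=\Phi(w^Tb_*).$$

**Remark 1.** Suppose the nonconstant predictors are centered and jointly normal, with covariance eigenvalues bounded away from zero and infinity. Suppose also that $y$ follows a sparse logistic or probit model whose coefficient vector has bounded norm. Then (A1)–(A3) hold. Under the probit model, $\pi_*$ is the true success probability. Under the logistic model, it is the best probit approximation, and the slopes in $b_*$ are proportional to the true slopes (Li and Duan 1989).

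### 2.2 The Exact Cost of Heavy Tails

Predict each observation from those before it. The cumulative excess logarithmic score is
$$G_n=\sum_{i=1}^n\Big(-E\big[y_i\log\hat\pi_{i-1}(x_i)+(1-y_i)\log\{1-\hat\pi_{i-1}(x_i)\}\big]-\ell_*\Big).$$
When $\pi_*$ is the true success probability, $G_n$ is the cumulative Kullback–Leibler risk. For $\varrho>1$, define
$$r_\nu(\varrho)=\begin{cases}1/\log\varrho,&0<\nu<2,\\ 1/\log^2\varrho,&\nu=2,\\ \varrho^{1-\nu/2}(\log\varrho)^{-\nu/2},&2<\nu<4,\\ 1/\varrho,&\nu>4.\end{cases}$$

**Theorem 1.** *Assume (A1)–(A4) and $\nu\ne4$. Then*
$$G_n/n\ \ge\ c\,r_\nu(p/n)-Cs/n.$$
*If $\nu>4$ or $\Omega=I_d$, then also*
$$G_n/n\ \le\ C\,r_\nu(p/n)+Cs\log p/n.$$

Appendices C and D contain the proof.

**Remark 2.** The bounds match whenever $s\log p/n\le c\,r_\nu(p/n)$. For example, let $\Omega=I_d$, $s$ be fixed and $p=n^2$. Then $G_n/n$ has exact order $1/\log n$ under Cauchy priors and $n^{-1/2}(\log n)^{-3/2}$ under $t_3$ priors. It is $O(\log n/n)$ under $t_7$ priors. At $\nu=4$, the proofs give the lower bound with $n/p$ and the upper bound with $(n/p)^\kappa$ for every $\kappa<1$.

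### 2.3 Priors With More Than Two Degrees of Freedom

The next result concerns a single sample size. It also identifies what the posterior mean estimates.

**Theorem 2.** *Assume (A1)–(A4) and $\nu>2$. Fix $\kappa\in(0,1]$ with $\kappa<\nu/2-1$, and put*
$$\epsilon_n=\frac{s\log p}{n}+\Big(\frac np\Big)^\kappa.$$
*Then $E\{\hat\pi_n(x)-\pi_*(x)\}^2\le C\epsilon_n$, where $x$ is independent of the data.*

*Moreover, let $\bar R=E(\|\Omega^{1/2}\theta\|\mid\text{data})$. If $\epsilon_n\to0$, then $c\sqrt p\le\bar R\le C\sqrt p$ with probability tending to one, and*
$$\big\|E(\beta\mid\text{data})/\bar R-(b_*,0)\big\|^2=O_P(\epsilon_n).$$

The proof is in Appendix E.

**Remark 3.** For $\nu>4$ we may take $\kappa=1$. If $p\ge n^2$, then $\epsilon_n\asymp s\log(p/s)/n$. This is the minimax rate for estimating sparse probit coefficients with standard normal predictors. Indeed, a probit response is a function of a linear model response, so the lower bound of Raskutti et al. (2011) applies.

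### 2.4 Cauchy Priors

For $\nu<2$ the predictions have the same limit, but the coefficients are far larger. Put $L=\log(p/n)$ and
$$R_n=(n/L)^{1/2}(pL/n)^{1/\nu}.$$
For Cauchy priors, $R_n=p\sqrt{L/n}$.

**Theorem 3.** *Assume (A1)–(A3), $\Omega=I_d$ and $\nu<2$. Let $p/n\to\infty$ with $s\log p\le Kn/L$. Then*
$$E\{\hat\pi_n(x)-\pi_*(x)\}^2\to0.$$
*Moreover, for every $\eta>0$, the posterior probability that*
$$cR_n\le\|\theta\|\le CR_n\quad\text{and}\quad\Big\|\frac{\alpha+B^T\theta}{\|\theta\|}-b_*\Big\|\le\eta$$
*tends to one in probability.*

The proof is in Appendix F. When $B=0$, the relevant coefficients are thus close to $b_*$ after division by a common factor of order $R_n$.

## 3 Normal Priors, Multivariate Cauchy Priors and Posterior Modes

The remaining procedures studied by Ghosh et al. (2018) do not inflate the relevant coefficients relative to the others.

**Theorem 4.** *Assume (A1)–(A4), and let $p/n\to\infty$.*

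1. *Suppose $\beta\mid\gamma\sim N\{0,\gamma\,\mathrm{diag}(\sigma_j^2)\}$, where $\gamma>0$ has any distribution. This includes independent normal priors and the multivariate Cauchy prior with these scales. Then $E\{\hat\pi_n(x)-1/2\}^2\to0$.*
2. *Let $\hat\beta$ maximize the posterior density under independent normal or $t_\nu$ priors, for any $\nu>0$. If $p/(n\log^2p)\to\infty$, then $E\{F(x^T\hat\beta)-1/2\}^2\to0$.*

The proof is in Appendix G. These procedures have limiting Brier score $1/4$, that of a forecast which ignores the data. The table summarizes the comparison for $p=n^2$, fixed $s$ and $\Omega=I_d$.

| | Cauchy | $t_7$ | normal |
|---|---|---|---|
| Full posterior | limit $\pi_*$, with $G_n/n\asymp1/\log n$ | limit $\pi_*$, with $G_n/n=O(\log n/n)$ | limit $1/2$ |
| Posterior mode | limit $1/2$ | limit $1/2$ | limit $1/2$ |

## 4 Discussion

When separation is caused by many irrelevant predictors, very large posterior coefficients are compatible with optimal prediction. They should not be read as log odds ratios, because their common scale is set by $n$, $p$ and the prior. Among priors with fixed scales, our results support a full Bayesian analysis with independent Student-$t$ priors having more than four degrees of freedom, such as the $t_7$ prior. This does not contradict the empirical findings of Ghosh et al. (2018), whose reported examples have $p<n$.

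The results have several limitations. The irrelevant predictors are conditionally Gaussian. The sharp upper bound for $\nu<4$, and Theorem 3, also require $\Omega=I_d$. For Cauchy priors the rate is proved for the cumulative score, while at a single sample size we prove only convergence. Finally, the results concern the exact posterior, and give no bound on the time a Markov chain needs to reach it.

## Appendix: Proofs

Appendices A and B develop a way to pass from prior calculations to posterior bounds. Appendices C and D prove the two halves of Theorem 1. Appendices E, F and G prove Theorems 2, 3 and 4.

### A. Notation and Standard Results

Write $\varrho=p/n$ and $L=\log\varrho$. By (A4), $\varrho$ and $n/(s\log p)$ may be taken as large as needed, and $d\ge p/2$. Unnumbered constants may change between occurrences.

We multiply $x_i,w_i,z_i$ by $2y_i-1$ and keep the same symbols, and likewise for a new observation. Then $z_i$ is still standard normal and independent of $w_i$. Assumption (A2) and the squared prediction errors are unchanged. Let $X,W,Z$ have these rows, and let $E_Z$ denote expectation over $Z$ given $W$. Put
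$$R=\|\Omega^{1/2}\theta\|,\qquad u=\Omega^{1/2}\theta/R,\qquad b=(\alpha+B^T\theta)/R,\qquad v=\sum_iz_i.$$
The likelihood and marginal likelihood are
$$\Lambda(\beta)=\prod_iF\{R(w_i^Tb+z_i^Tu)\},\qquad m_n=\int\Lambda\,d\Pi.$$
We write $\Pi_n$ for the posterior and $\langle\cdot\rangle$ for expectation over independent posterior draws $\beta,\beta'$. Primes refer to the second draw, and $q=u^Tu'$.

Let $\ell=-\log\Phi$ and $\lambda=-\ell'>0$. For $t\in\mathbb R^n$ put $H(t)=\sum_i\ell(t_i)$, and let $H_*=H(Wb_*)$. The predictive probabilities multiply to $m_n$, so
$$G_n=E(-\log m_n-H_*).$$
Since $\ell>0$ and $0<\ell''<1$, we have $\lambda(t)\le1+|t|$, $\lambda^2\le2\ell$ and $H(t)\le C(n+\|t\|^2)$. Also,
$$EH(t+\xi)\le H(t)+E\|\xi\|^2/2\quad\text{if }E\xi=0.\tag{A.1}$$

We use three standard results.

- Let $g,g'$ be jointly normal, each standard, with correlation $q$, and let $f,f'$ take values in $[0,1]$. Hypercontractivity (Nelson 1973) gives $Ef(g)f'(g')\le\|f\|_{1+|q|}\|f'\|_{1+|q|}$, and hence
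$$Ef(g)f'(g')\le\{Ef(g)\,Ef'(g')\}^{1-|q|}.\tag{A.2}$$
 In addition, $|\mathrm{Cov}\{f(g),f'(g')\}|\le|q|$ (Gebelein 1941).
- For a standard normal vector $Z$ and a closed set $\mathcal G$, the transport inequality of Talagrand (1996) gives
$$E\,\mathrm{dist}(Z,\mathcal G)^2\le-2\log P(Z\in\mathcal G).\tag{A.3}$$
- If probability measures satisfy $dQ/dP\le1/m$, Jensen's inequality gives
$$E_Qf\le\log E_Pe^f-\log m.\tag{A.4}$$

With $g$ standard normal and $\varepsilon$ standard logistic, define
$$F_R(t)=EF\{R(t+g)\}=E\Phi(t+\varepsilon/R).$$
This function is log-concave and 1-Lipschitz, $F_R(0)=1/2$, and $|F_R-\Phi|\le C/R$. Given the data and the $w$ of a new observation, Gebelein's inequality yields
$$E_z\hat\pi_n=\langle F_R(w^Tb)\rangle,\qquad\mathrm{Var}_z\,\hat\pi_n\le\langle|q|\rangle.\tag{A.5}$$

Finally, let $k(t)=d\,\Pi(|\theta_1|>t)$ and $\mu(t)=d\,E_\Pi\min(\theta_1^2/t^2,1)$. For $t\ge2$ we have $k(t)\asymp pt^{-\nu}$. The order of $\mu(t)$ is $pt^{-\nu}$, $pt^{-2}\log t$ or $pt^{-2}$, according as $\nu<2$, $\nu=2$ or $\nu>2$. Thus for $\nu<4$, a fixed $A>0$ and large $\varrho$,
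$$\mu(\tau)=An/L\quad\Longrightarrow\quad k(\tau)\asymp nr_\nu(\varrho),\quad\log\tau\asymp L,\quad\log\{p/k(\tau)\}\le3L.\tag{A.6}$$
The implied constants may depend on $A$.

### B. From the Prior to the Posterior

Except with prior probability $e^{-d/8}$, at least $d/4$ of the $|\theta_j|$ exceed their prior median. We can therefore fix $c_0$ such that $\Pi(R^2<c_0p)\le e^{-cp}$. Define
$$U=\begin{cases}\min(\|b-b_*\|^2,1),&R^2\ge c_0p,\\1,&R^2<c_0p,\end{cases}\qquad\mathcal B=\{U<1\}.$$

**Lemma 1.** *There are an event $\mathcal E$ and a variable $\zeta\ge0$, both determined by $W$, with $P(\mathcal E^c)\le Cs/n$ and $E\zeta\le Cs$, such that the following hold on $\mathcal E$. We have $\|W\|^2\le Cn$ and $H_*\le Cn$. With $m_*=e^{\zeta-H_*}$ and constants $c_1,c_2\in(0,1)$,*
$$E_Z\Lambda\le3m_*e^{-c_1nU}\quad\text{if }R^2\ge c_0p,\tag{B.1}$$
$$E_Z(e^{-v^Ta}\Lambda)\le3m_*\exp(n\|a\|^2/2-c_2n\,u^Ta)\quad\text{if }\beta\in\mathcal B,\ a\in\mathbb R^d,\ 0\le u^Ta\le1.\tag{B.2}$$

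*Proof.* By (A2) and a $1/2$-net of the unit sphere, $\|W\|^2\le Cn$ with probability at least $1-e^{-n}$. For each unit $a\in\mathbb R^s$, the Paley–Zygmund and Markov inequalities show that
$$\{c\le|a^Tw|\le C,\ |b_*^Tw|\le C\}$$
has probability bounded below. These sets form a class of VC dimension at most $Cs$. By the VC inequality (Vershynin 2018, Section 8.3) and bounded differences, with probability $1-e^{-cn}$ every such set contains at least $cn$ of the $w_i$.

In that case the Hessian of $b\mapsto H(Wb)$ is at least $4c_1nI$ on $\|b-b_*\|\le1$. On this ball it follows that
$$H(Wb)\ge H_*-\zeta+c_1n\|b-b_*\|^2,\qquad\zeta=\Big\|\sum_i\lambda(w_i^Tb_*)w_i\Big\|^2\Big/(4c_1n).$$
The summands have mean zero by (A3), so $E\zeta\le Cs$. Let $\mathcal E$ be the intersection of the two events above with $\{\zeta\le c_1n/2\}$.

By Jensen's inequality, (A.1) and concavity of $\log\Phi$,
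$$\Phi(t)e^{-2/R^2}\le F_R(t)\le\Phi(t)\,Ee^{\lambda(t)\varepsilon/R}.$$
Also $Ee^{a\varepsilon}\le e^{Ca^2}$ for $|a|\le1/2$. Since $\varrho$ is large, we obtain
$$\Big|\sum_i\log F_R(t_i)+H(t)\Big|\le1\quad\text{if }\|t\|^2\le Cn,\ R^2\ge c_0p.\tag{B.3}$$
As $E_Z\Lambda=\prod_iF_R(w_i^Tb)$, this proves (B.1) for $\|b-b_*\|\le1$. For fixed $R$, the function $-\log E_Z\Lambda$ is convex in $b$. It is at most $H_*+1$ at $b_*$, and at least $H_*-\zeta+c_1n-1\ge H_*+1$ on the unit sphere about $b_*$. By convexity, the bound on the sphere also holds outside it. This completes (B.1).

For (B.2), shifting the mean of each $z_i$ gives
$$E_Z(e^{-v^Ta}\Lambda)=e^{n\|a\|^2/2}\prod_iF_R(w_i^Tb-u^Ta).$$
Apply (B.3) and the inequality $\ell(t-h)\ge\ell(t)+h\lambda(t)$. Since $\|Wb\|^2\le Cn$, at least half of the $|w_i^Tb|$ are bounded by a constant. Thus $\sum_i\lambda(w_i^Tb)\ge c_2n$, and (B.2) follows. ∎

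On $\mathcal E$ we have $m_*\ge e^{-Cn}$, so the region $R^2<c_0p$ is negligible and
$$\int e^{c_1nU}E_Z\Lambda\,d\Pi\le Cm_*.\tag{B.4}$$
In particular, $E\{1_{\mathcal E}\log^+(m_n/m_*)\}\le C$. Off $\mathcal E$, we use $\log^+(m_n/m_*)\le H_*$ and
$$E(H_*1_{\mathcal E^c})\le n\ell_*P(\mathcal E^c)+\{\mathrm{Var}(H_*)P(\mathcal E^c)\}^{1/2}\le Cs.$$
Define $\Xi=\log^+(m_*/m_n)$ and $\Delta=1+E\Xi$. Since $E\log(m_*/m_n)=G_n+E\zeta$, we conclude that
$$\Delta\le G_n+Cs.\tag{B.5}$$

**Definition 1.** A function $f$ of the data and of one or two posterior draws is *controlled at level* $D\ge0$ if
$$\log\langle e^{cf^+}\rangle\le C(\Xi+D+\chi)\quad\text{on }\mathcal E,$$
for some constants $c,C$ and some function $\chi\ge0$ of the data with $E\chi\le1$.

Sums and constant positive multiples of controlled functions are controlled, by the Cauchy–Schwarz inequality. So are their positive parts and all smaller functions. Jensen's inequality gives
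$$E(1_{\mathcal E}\langle f^+\rangle)\le C(\Delta+D).\tag{B.6}$$

For $J\subset\{1,\dots,d\}$, let $\theta_J$ be $\theta$ with the entries outside $J$ set to zero, and put $\delta_J=\|\theta_J\|/R$. Let $h(j)=j\log(ep/j)$, with $h(0)=0$.

**Lemma 2.**

1. *Let $f$ depend on $r\in\{1,2\}$ draws, and let $\mathcal S\subset(\mathbb R^p)^r$. If*
$$\int_{\mathcal S}E_Z\Big\{e^f\prod_{l\le r}\Lambda(\beta^{l})\Big\}\,d\Pi^{\otimes r}\le Ce^Dm_*^r\quad\text{on }\mathcal E,$$
 *then $f1_{\mathcal S}$ is controlled at level $D$.*
2. *The function $nU$ is controlled at level $0$. If $f=f(\beta)$ and $\int e^f\,d\Pi\le Ce^D$, then $f1_{\mathcal B}$ is controlled at level $D$.*
3. *There is a constant $C_1$ such that, for any measurable choice $J=J(\theta)$, the function $\{n\delta_J^2-C_1h(|J|)\}1_{\mathcal B}$ is controlled at level $0$.*

*Proof.* In part 1, let $Y$ be the displayed integral without $E_Z$, divided by $e^Dm_*^r$. Then $E(Y1_{\mathcal E})\le C$ and
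$$\langle\exp(f^+1_{\mathcal S})\rangle\le(1+Y)e^{D+r\Xi}.$$
Taking logarithms proves part 1. Part 2 follows from part 1, (B.4) and (B.1).

For part 3, take $a=t\Omega^{-1/2}\theta_J/R$ in (B.2), with $t$ a small constant. Then $u^Ta=t\delta_J^2\le tK$ and $\|a\|^2\le Kt^2\delta_J^2$. By part 1, $(c_2tn\delta_J^2/2-v^Ta)1_{\mathcal B}$ is controlled at level $0$. With $\tilde v=\Omega^{-1/2}v$,
$$v^Ta\le t\delta_J\|\tilde v_J\|\le c_2tn\delta_J^2/4+t\|\tilde v_J\|^2/(c_2n).$$
It remains to bound $\|\tilde v_J\|$. Let
$$\chi_0=\max_J\big\{\|\tilde v_J\|^2/(4Kn)-3h(|J|)\big\}\ge0.$$
The covariance of $\tilde v$ is at most $KnI$, and $\binom dj\le e^{h(j)}$. Hence $Ee^{\chi_0}\le\sum_j2^{j/2}e^{-2h(j)}\le2$. Thus $\chi_0$ is controlled at level $0$, and part 3 follows. ∎

### C. Proof of the Upper Bound in Theorem 1

We prove two statements, which together imply the upper bound:

**(a)** If $\nu>2$ and $\kappa$ is as in Theorem 2, then $G_n\le C(s\log p+n\varrho^{-\kappa})$.

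**(b)** If $\nu<4$ and $\Omega=I_d$, then $G_n\le C\{s\log p+nr_\nu(\varrho)\}$.

#### C.1 Many small coefficients act as a normal error

**Lemma 3.** *Let $a_j\ge0$, $\sum_ja_j=1$ and $(n+2)\max_ja_j\le1/2$. Let $\Sigma=\sum_ja_jZ_jZ_j^T$, with $Z_j$ independent $N(0,I_n)$, and let $\xi\mid\Sigma\sim N(0,\Sigma)$. Put $\eta=8(n\sum_ja_j^2+\max_ja_j)$. Then for every $t\in\mathbb R^n$,*
$$-E\log P(t+\xi>0\mid\Sigma)\le(1+\eta)H(t)+\eta n,$$
*where the vector inequality is componentwise.*

*Proof.* Let $Y=g^TMg$, with $g$ standard normal and $M$ positive semidefinite. For $\epsilon>0$, integration by parts gives
$$1\ge E\frac{Y}{Y+\epsilon}=E\frac{\operatorname{tr}M}{Y+\epsilon}-2E\frac{g^TM^2g}{(Y+\epsilon)^2}\ge(\operatorname{tr}M-2\|M\|)\,E\frac1{Y+\epsilon}.$$
Put $A=\mathrm{diag}(a_j)$. The matrix $\Sigma$ is the Gram matrix of $n$ independent $N(0,A)$ vectors, and $1/(\Sigma^{-1})_{11}$ is the squared distance of the first from the span of the others. If $P$ is the projection on this span, the preceding bound yields
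$$E(\Sigma^{-1})_{11}\le E\frac1{\operatorname{tr}A-\operatorname{tr}(PA)-2\|A\|}\le\frac1{\operatorname{tr}A-(n+1)\|A\|}.$$
This argument does not require $\operatorname{tr}A=1$, provided the last denominator is positive. By rotation invariance, $E\Sigma^{-1}$ is a multiple of $I$.

Let $\bar Z_j$ be $Z_j$ without its first entry. Then
$$P_{jj}\le a_j\bar Z_j^T\Big(\sum_{l\ne j}a_l\bar Z_l\bar Z_l^T\Big)^{-1}\bar Z_j.$$
The inverse is independent of $\bar Z_j$, and has mean at most $2I$ by the bound just proved. Thus $E\operatorname{tr}(PA)\le2n\sum_ja_j^2$. Since $\operatorname{tr}(PA)+2\|A\|\le1/2$, we obtain $E\Sigma^{-1}\preceq(1+\eta/2)I$.

Let $Q$ be $N(0,I_n)$ conditioned on $t+\xi>0$. Then
$$P(t+\xi>0\mid\Sigma)=e^{-H(t)}E_Q\Big[(\det\Sigma)^{-1/2}\exp\{-\xi^T(\Sigma^{-1}-I)\xi/2\}\Big].$$
Apply Jensen's inequality. We have $E\log\det\Sigma\le E\operatorname{tr}\Sigma-n=0$, and $E_Q\|\xi\|^2\le4H(t)+2n$ by (A.4). The result follows. ∎

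#### C.2 Placing the relevant coefficients

Represent the prior by $\theta_j\mid\gamma_j\sim N(0,\gamma_j)$, with independent inverse gamma $\gamma_j$. Their tail probabilities have order $t^{-\nu/2}$. In each of (a) and (b) we choose an event $\mathcal A$ for $(\gamma,\theta)$, a function $R_0(\gamma,\theta)$ and a number $\tau$, such that
$$\max(R_0,\tau)\le p^C\ \text{on }\mathcal A,\qquad E_\Pi\big[\exp\{\|\theta\|^2/(4\tau^2)\}\mid\mathcal A\big]\le2^d.$$
The second condition will hold because, given the variables defining $\mathcal A$, the $\theta_j$ are either bounded by $\tau$ or independent centered normal with variance at most $\tau^2$.

Let $\upsilon$ be independent and uniform on $[-1/2,1/2]^s$. With the data held fixed, put
$$\tilde m=E\Big[\prod_iF\{w_i^T(R_0b_*+\upsilon)+z_i^T\Omega^{1/2}\theta\}\Bigm|\mathcal A\Big].$$
In the integral $m_n$, restrict to $\mathcal A$ and substitute $\alpha=R_0b_*+\upsilon-B^T\theta$. The prior density of $\alpha$ there is at least $(p+\|\theta\|^2)^{-Cs}$. Under the probability measure proportional to the integrand of $\tilde m$, (A.4) bounds the mean of $\|\theta\|^2$ by $4\tau^2(d-\log\tilde m)$. Jensen's inequality under that measure gives
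$$-\log m_n\le-\log\Pi(\mathcal A)-\log\tilde m+Cs\log(p-\log\tilde m).\tag{C.1}$$
We will have $-E\log\tilde m\le Cn$, so the last term has mean at most $Cs\log p$.

#### C.3 Proof of (a)

Take $\tau^2=c\varrho$ with $c$ small. Since $E\gamma_1^{1+\kappa}<\infty$, the event $\max_j\gamma_j\le\tau^2$ has probability at least $\exp(-Cn\varrho^{-\kappa})$. Given this event, with probability at least $1/2$,
$$\sum_j\gamma_j\ge c'p,\qquad\sum_j\gamma_j^2\le Cp\varrho^{1-\kappa},$$
where $c'$ does not depend on $c$. Let $\mathcal A$ be the intersection of these events, $\Gamma=\mathrm{diag}(\gamma_j)$ and $R_0^2=\operatorname{tr}(\Omega\Gamma)$.

Write each logistic factor as $F(t)=P(t+\varepsilon_i>0)$. Given $\gamma,\upsilon,\varepsilon$, apply Lemma 3 with the eigenvalues of $\Omega^{1/2}\Gamma\Omega^{1/2}/R_0^2$ and with
$$t=Wb_*+(W\upsilon+\varepsilon)/R_0.$$
Its hypothesis holds because $c$ is small, and $n\eta\le C(1+n\varrho^{-\kappa})$. By Jensen's inequality, (A.1) and $E\|W\|_F^2\le Cns$,
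$$E(-\log\tilde m-H_*)\le C(s+n\varrho^{-\kappa}).$$
Together with (C.1), this proves (a).

#### C.4 Proof of (b)

*Step 1: the prior event.* Define $\tau$ by (A.6), with a large $A$ to be fixed in Step 3, and write $k=k(\tau)$. Put
$$\nu'=\min(\nu,2),\qquad a=3/(\nu'-\nu/2),\qquad T=\tau^2L^{-a}.$$
Call $j$ *large* if $\gamma_j>T$, and *small* otherwise. Let $N=d\,\Pi(\gamma_1>T)$ and $V_0=d\,E(\gamma_1;\gamma_1\le T)$. The inverse gamma tails give
$$N\asymp kL^{a\nu/2},\qquad V_0/T\asymp\mu(\sqrt T)\ge cnL^{a\nu'/2-1},\qquad d\,E(\gamma_1^2;\gamma_1\le T)\le CNT^2.$$
The last bound uses $\nu<4$. Our choice of $a$ implies
$$V_0/T\ge cnL,\qquad n^2NT^2/V_0^2\le Ck/L.\tag{C.2}$$

The event that $|\theta_j|\le\tau$ for all large $j$ has probability at least $e^{-2k}$. Given it, the pairs $(\gamma_j,\theta_j)$ remain independent. Let $N'$ count the large indices, and put $S=\sum_{\rm large}\theta_j^2$ and $V_1=\sum_{\rm small}\gamma_j$. By the Markov and Chebyshev inequalities, each of
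$$N'\le10N,\qquad V_1\ge V_0/2,\qquad\sum_{\rm small}\gamma_j^2\le CNT^2,\qquad V_1+S\ge c_3\tau^2An/L$$
has conditional probability at least $0.9$. In the last, the summands lie in $[0,\tau^2]$, and their total mean is at least $d\,E(\theta_1^2;|\theta_1|\le\tau)\ge2c_3\tau^2\mu(\tau)$. The constant $c_3$ does not depend on $A$. Let $\mathcal A$ be the intersection of all five events, so that $\Pi(\mathcal A)\ge e^{-2k}/2$.

*Step 2: blocks.* Let $M=\lceil\sqrt\varrho\,\rceil$. On $\mathcal A$, $N'M\le CnL^C\sqrt\varrho\le d/4$. Call the $N'(M-1)$ indices with the smallest $\gamma_j$ *fillers*, and the other small indices *reserved*. Attach $M-1$ fillers to each large index, by a rule using only the ranks of the $\gamma_j$. This forms $N'$ disjoint blocks of size $M$.

Let $V$ be the sum of the reserved variances, and put $R_0^2=V+S$. Then $V\ge V_1/2\ge cp$, and each filler has variance at most $2V/d$. By (C.2),
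$$nS/V\le40NL^a\,nT/V_0\le CkL^C.\tag{C.3}$$

Condition on the ordered $\gamma_j$, the magnitudes $\vartheta_l$ of the large coefficients, the index set of each block, and the positions of the reserved variances. By Jensen's inequality, it suffices to bound $-E\log\tilde m$ for the resulting conditional prior. By exchangeability and symmetry, the arrangements within the blocks and the signs of the large coefficients are independent and uniform. Denote them collectively by $\omega$. Let $\theta^\omega$ contain the large coefficients and be zero elsewhere. Define
$$t_\omega=(R_0Wb_*+Z\theta^\omega)/\sqrt V,\qquad\Psi=-\log E_\omega e^{-H(t_\omega)}.$$

For each $\omega$, apply Lemma 3 to the reserved columns of $Z$. By (C.2), its hypothesis holds and $n\eta\le C(1+k/L)$. Average over $\upsilon$, the logistic errors and the filler coefficients, using Jensen's inequality and (A.1). The negative logarithm of the integrated likelihood given $\omega$ then has mean, over the reserved columns, at most
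$$(1+\eta)\{H(t_\omega)+Y\}+\eta n,\qquad Y=\frac{\|W\|_F^2+4n}{V}+\frac1d\sum_{j\text{ in a block}}\|Z_j\|^2.$$
Here $Z_j$ is a column of $Z$, and $EY\le C(s+N/\sqrt\varrho)\le C(s+k/L)$. The map $f\mapsto\log E_\omega e^{f(\omega)}$ is convex, and $E_\omega e^{-(1+\eta)H(t_\omega)}\ge e^{-(1+\eta)\Psi}$. Therefore
$$-E\log\tilde m\le(1+\eta)E\Psi+C(s+k/L).\tag{C.4}$$

*Step 3: the large coefficients.* First suppose $\|Wb_*\|^2\le Cn$, which has probability at least $1-e^{-n}$. Then $H_*\le C_2n$. Since $\|\theta^\omega\|^2+V=R_0^2$, we have $E_Ze^{-\Psi}=e^{-H_*}$.

Writing each $\Phi$ as a normal probability expresses $E_Ze^{-H(t_\omega)-H(t_{\omega'})}$ as a product of bivariate normal probabilities with correlation $q_0=(\theta^\omega)^T\theta^{\omega'}/R_0^2$. Within a block, the two large positions coincide with probability $1/M$. By (A.2),
$$E_Ze^{2(H_*-\Psi)}\le E_{\omega,\omega'}e^{2H_*|q_0|}\le\prod_l\Big\{1+\frac{\exp(2C_2n\vartheta_l^2/R_0^2)-1}{M}\Big\}.$$
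Fix $A\ge\max(1,16C_2/c_3)$. Each exponent is then at most $L/4$. Using $e^t-1\le te^t$, the product is at most $e^{D_0}$, where
$$D_0=2C_2n(S/V)\varrho^{-1/4}.$$
By Cantelli's inequality, the set $\mathcal G=\{Z:\Psi\le H_*+\log2\}$ has probability at least $\{1+4(e^{D_0}-1)\}^{-1}\ge e^{-4D_0}$.

Since $\lambda^2\le2\ell$, we have $\|\nabla_ZH(t_\omega)\|_F^2\le2(S/V)H(t_\omega)$. Under weights proportional to $e^{-H(t_\omega)}$, the mean of $H(t_\omega)$ is at most $\Psi$, because relative entropy is nonnegative. Thus $\|\nabla_Z\Psi\|_F^2\le2(S/V)\Psi$, and $\sqrt\Psi$ is Lipschitz with constant $\sqrt{S/(2V)}$. By (A.3) and (C.3),
$$E_Z\Psi\le\Big(\sqrt{H_*+1}+2\sqrt{D_0S/V}\Big)^2\le H_*+1+Ck/L,$$
where we used $D_0S/V\le C(kL^C)^2\varrho^{-1/4}/n\le C(k/L)^2/n$.

For arbitrary $W$, Jensen's inequality gives $E_Z\Psi\le C(1+S/V)(n+\|Wb_*\|^2)$. As $S/V\le CL^C\le Cn^C$, the excluded event contributes at most $C$ to $E\Psi$. Hence (C.4) gives
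$$E(-\log\tilde m-H_*)\le C(s+k/L).\tag{C.5}$$
Statement (b) follows from (C.1), (C.5) and (A.6). ∎

#### C.5 A consequence needed for Theorem 3

Under the assumptions of Theorem 3, $k\asymp n/L\to\infty$ and $s=o(k)$. The quantity $\tilde m$ is the marginal likelihood for a prior under which $\theta$ has law $\Pi(\cdot\mid\mathcal A)$. On $\mathcal E$, (B.1) therefore gives $E_Z\tilde m\le3m_*+2e^{2k-cp}\le Cm_*$.

The argument for (B.5), applied with (C.5), shows that $E\log^+(m_*/\tilde m)\le C(s+k/L)=o(k)$. By (C.1),
$$P(\Xi\le C_3n/L)\to1\tag{C.6}$$
for a constant $C_3$.

### D. Proof of the Lower Bound in Theorem 1

By (B.5), it suffices to prove $\Delta\ge cnr_\nu(\varrho)$. We may assume that $\Delta/n$ is small. Applying (B.6) to $nU$ then shows that
$$\mathcal E'=\mathcal E\cap\{\Pi_n(\mathcal B)\ge1/2\}$$
has probability at least $3/4$.

**We first show that $\Delta\ge cn^2/p$ for every $\nu$.** Put $t=c_2^2n/(4d)\le1/4$ and $f=t(d-\|v\|^2/n)$. Fix $\beta\in\mathcal B$. The component $v_\perp$ of $v$ orthogonal to $u$ is independent of $Zu$, and
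$$Ee^{t(d-\|v_\perp\|^2/n)}=e^{td}(1+2t)^{-(d-1)/2}\le e^{t+t^2d}.$$
For the other component, use $-t(v^Tu)^2/n\le-2tc_2v^Tu+tc_2^2n$, and (B.2) with $a=2tc_2u$. On $\mathcal E$, this gives
$$E_Z(e^f\Lambda)\le Cm_*\exp(t^2d-tc_2^2n/2)=Cm_*e^{-t^2d}.$$
So $(f+t^2d)1_{\mathcal B}$ is controlled at level $0$. Since $\|v\|^2/n$ is $\chi^2_d$, we have $P(f\ge0)\ge1/2$. The event $\mathcal E'\cap\{f\ge0\}$ thus has probability at least $1/4$, and (B.6) gives $\Delta\ge ct^2d\ge cn^2/p$. This settles $\nu>4$.

**Now let $\nu<4$.** Define $\tau$ by (A.6), this time with a small $A$, and put $k=k(\tau)$. Since $\Delta\ge1$, we may assume $k\ge4$. Let $J$ index the $k_0=\lfloor k/2\rfloor$ largest $|\theta_j|$. By Chernoff bounds, the set $\mathcal S$ on which
$$\#\{j:|\theta_j|>\tau\}\ge k_0,\qquad\sum_j\min(\theta_j^2/\tau^2,1)\le2\mu(\tau)$$
satisfies $\Pi(\mathcal S^c)\le2e^{-k/8}$. By Lemma 2(2), $k1_{\mathcal S^c\cap\mathcal B}$ is controlled at level $0$.

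On $\mathcal S$, let $\vartheta=\min_{j\in J}|\theta_j|\ge\tau$. Then $\|\theta_J\|^2\ge k_0\vartheta^2$ and $\|\theta_{J^c}\|^2\le\vartheta^2\{2\mu(\tau)-k_0\}$. Consequently,
$$n\delta_J^2\ge\frac{nk_0}{2K\mu(\tau)}=\frac{k_0L}{2KA}.$$
By (A.6), $h(k_0)\le4k_0L$. For small enough $A$ we therefore have $n\delta_J^2-C_1h(k_0)\ge k$ on $\mathcal S$. By Lemma 2(3), $k1_{\mathcal S\cap\mathcal B}$ is also controlled at level $0$. Applying (B.6) to $k1_{\mathcal B}$ gives $\Delta\ge ck\ge cnr_\nu(\varrho)$. ∎

### E. Proof of Theorem 2

Put $D=n\epsilon_n$. By statement (a) of Appendix C and (B.5), $\Delta\le CD$. In this proof, control is always at level $D$.

By (A.2) and (B.1), there is a constant $C_4$ such that, on $\mathcal E$,
$$e^{n|q|}E_Z\{\Lambda(\beta)\Lambda(\beta')\}\le9m_*^2e^{C_4n|q|}\quad\text{for }\beta,\beta'\in\mathcal B.\tag{E.1}$$
Let $t=3C_4n/(c_0p)$ and $\tau^2=1/(2Kt)\asymp\varrho$. Define
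$$J=\{j:|\theta_j|>\tau\},\qquad\delta=\delta_J,\qquad\tilde\theta=\theta-\theta_J.$$

*Step 1: the large coefficients.* With $\eta=\nu/2-1-\kappa>0$, the binomial law of $|J|$ gives
$$\int e^{\eta L|J|}\,d\Pi\le\exp(Cp\varrho^{\eta-\nu/2})\le e^{CD}.$$
By concavity, $h(j)\le j\log(p/j_0)+j_0$ for every $j_0>0$. Taking $j_0=n\varrho^{-\kappa}$ gives $h(|J|)\le2L|J|+D$. Parts 2 and 3 of Lemma 2 now show that $n\delta^21_{\mathcal B}$ is controlled.

*Step 2: the overlap.* For $\beta,\beta'\in\mathcal B$,
$$|q|\le q_1+q_2+q_2'+K\delta\delta',\qquad q_1=\frac{|\tilde\theta^T\Omega\tilde\theta'|}{c_0p},\qquad q_2=\frac{|\theta_J^T\Omega\tilde\theta'|}{R\sqrt{c_0p}},$$
where $q_2'$ is $q_2$ with the draws exchanged. Under the prior, the entries of $\tilde\theta'$ are independent, symmetric and bounded by $\tau$. Hoeffding's lemma gives
$$\int e^{3C_4nq_2}\,d\Pi(\beta')\le2\exp(Cn^2\tau^2\delta^2/p)\le2e^{Cn\delta^2}.$$

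For $q_1$, condition on the absolute values and put $M=\mathrm{diag}(|\tilde\theta_j|)\,\Omega\,\mathrm{diag}(|\tilde\theta_j'|)$. Then $t\|M\|\le1/2$. Replacing first one vector of signs and then the other by standard normal vectors can only increase the moment generating function. The conditional mean of $e^{3C_4nq_1}$ is therefore at most
$$2\det(I-t^2MM^T)^{-1/2}\le2e^{t^2\|M\|_F^2}\le2\exp\Big\{\tfrac12K^2t^2\sum_j(\tilde\theta_j^4+\tilde\theta_j'^4)\Big\}.$$
Each $K^2t^2\tilde\theta_j^4$ is at most $1/4$, and $E_\Pi\tilde\theta_1^4\le C\varrho^{1-\kappa}$. Hence $\int e^{3C_4nq_1}\,d\Pi^{\otimes2}\le2\exp(Cn\varrho^{-\kappa})$.

Combine these bounds with (E.1) and the inequality $e^{a_1+a_2+a_3}\le\sum_le^{3a_l}$. By Lemma 2(1), $\{n|q|-Cn(\delta^2+\delta'^2)\}1_{\mathcal B\times\mathcal B}$ is controlled for a sufficiently large $C$. Step 1 removes the terms in $\delta$ and $\delta'$. Outside $\mathcal B\times\mathcal B$ we have $|q|\le U+U'$. Thus $n|q|$ is controlled.

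*Step 3: prediction.* By (A.5), (A2) and (B.6),
$$E(\hat\pi_n-\pi_*)^2\le E\langle|q|\rangle+CE\langle U\rangle+C/p\le CD/n+CP(\mathcal E^c)\le C\epsilon_n.$$

*Step 4: the posterior mean.* Each $\tilde\theta_j^2/\varrho$ is bounded and has prior mean at most $C/\varrho$. By Lemma 2(2), $(\|\tilde\theta\|^2/\varrho-C_5n)^+1_{\mathcal B}$ is controlled for some $C_5$. Let $f$ be $n|q|$ plus the sum, over the two draws, of
$$nU+n\delta^21_{\mathcal B}+(\|\tilde\theta\|^2/\varrho-C_5n)^+1_{\mathcal B}.$$
Then $\log\langle e^{cf}\rangle=O_P(D)$.

Put $\psi=1+\|\beta\|$, so that $\int\psi^2\,d\Pi\le Cp$. Use (B.1) on $R^2\ge c_0p$, and Hölder's inequality on its complement. This gives $\int\psi^{3/2}E_Z\Lambda\,d\Pi\le Cpm_*$ on $\mathcal E$, and so $\log\langle\psi^{3/2}\rangle=O_P(D)$. By the Hölder and Markov inequalities, there is $D_1=O_P(D)$ such that
$$\langle\psi\psi'1_{\{f>D_1\}}\rangle\le1/p.$$

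With probability tending to one, $D_1/n$ is small. On $\{f\le D_1\}$, both draws then lie in $\mathcal B$, and $|q|$, $\delta^2$ and $\|b-b_*\|^2$ are at most $D_1/n$. Also $\|\tilde\theta\|^2\le Cp$. The inequality $R^2\le K(\|\tilde\theta\|^2+\delta^2R^2)$ then gives $c_0p\le R^2\le Cp$.

Since $R$ and $\|Rb\|$ are always at most $C\psi$, we conclude that $\bar R\asymp\sqrt p$ and
$$\|\langle Rb\rangle-\bar Rb_*\|\le\bar R\sqrt{D_1/n}+C/p,\qquad\|\Omega^{1/2}\langle\theta\rangle\|^2=\langle RR'q\rangle\le\bar R^2D_1/n+C/p.$$
The identity $\langle\alpha\rangle=\langle Rb\rangle-B^T\langle\theta\rangle$ completes the proof. ∎

### F. Proof of Theorem 3

Put $k=n/L$ and $\tau=(p/k)^{1/\nu}$, so that $R_n^2=k\tau^2$. Call a property *typical* if its posterior probability tends to one in probability. Theorem 1 and (B.5) give $\Delta=O(k)=o(n)$. Hence $E\langle U\rangle\to0$, which proves the assertion about $b$.

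By (B.1) and (C.6), a deterministic set with prior probability at most $e^{-C_6k}$ is typically avoided, where $C_6=C_3+1$.

*Step 1: the size of $\theta$.* Let $J$ index the $\lfloor\eta k\rfloor$ largest $|\theta_j|$, for a small constant $\eta$. Eventually $C_1h(|J|)\le2C_1\eta n\le n/4$. By Lemma 2(3), typically $\delta_J^2\le1/2$.

Under the prior, $N(a)=\#\{j:|\theta_j|>a\tau\}$ is binomial with mean of order $ka^{-\nu}$. For a sufficiently large constant $a$,
$$\Pi\{N(a)>\eta k\}\le(Ca^{-\nu}/\eta)^{\eta k}\le e^{-C_6k}.$$
The sum $\sum_j\min\{\theta_j^2/(a\tau)^2,1\}$ has prior mean $O(k)$. By a Chernoff bound, it is typically at most $Ck$. Thus typically $R^2\le2\|\theta_{J^c}\|^2\le Ck\tau^2$.

Conversely, for every fixed $M\ge2$, a Chernoff bound provides a small $a_M>0$ such that typically $N(a_M)\ge Mk$. Taking $M=2$ gives a lower bound on $R$. So for some $c_4\in(0,1)$, typically
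$$c_4R_n\le R\le R_n/c_4.\tag{F.1}$$

*Step 2: two draws are not nearly parallel.* Define
$$I=\{j:|\theta_j|>a_M\tau\},\qquad I'=\{j:|\theta_j'|>c_4^2a_M\tau/2\}.$$
Given $\theta$ with $|I|\ge Mk$, the prior probability that $|I\cap I'|\ge|I|/2$ is at most
$$2^{|I|}\{C(M)k/p\}^{|I|/2}\le e^{-Mn/2}$$
for large $n$. We have $\Lambda\le1$, and $m_n\ge e^{-Cn}$ with probability tending to one. For a sufficiently large fixed $M$, it follows that typically $|I\setminus I'|\ge k$.

By (F.1), each $j\in I\setminus I'$ contributes at least $c_4^2a_M^2/(4k)$ to $\|u-u'\|^2=2-2q$. Thus there is $c_5\in(0,1)$ such that typically
$$q\le1-c_5.\tag{F.2}$$

*Step 3: the limiting law of the latent error.* For a new observation $(w,z)$, let $t_n=w^Tb_*$. Let $Q_n$ be the law of $z^Tu$ under $\Pi_n$, given $z$ and the data. The random measure $Q_n$ is independent of $t_n$, and $EQ_n=N(0,1)$.

From any subsequence, choose a further one along which $t_n$ converges in law to some $t$, and the array of inner products of independent posterior draws of $u$ converges in law. We use the Dovbysh–Sudakov theorem (Panchenko 2013, Theorem 1.7). It applies to any infinite symmetric positive semidefinite array with unit diagonal whose law is invariant under finite permutations of the indices. Such an array has the law of
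$$\big(h_l\cdot h_m+1_{\{l=m\}}(1-\|h_l\|^2)\big)_{l,m\ge1},$$
where the $h_l$ are conditionally independent draws from a random probability measure $\mathcal H$ on the unit ball of a separable Hilbert space.

By (F.2), $h_1\cdot h_2\le1-c_5$ almost surely. Considering two draws near any point $h$ in the support of $\mathcal H$ shows that $\|h\|^2\le1-c_5$.

For bounded continuous $f_1,\dots,f_m$, the moment $E\prod_lQ_n(f_l)$ is the mean of a bounded continuous function of the array. The $Q_n$ are tight, so they converge in law to
$$Q=\int N\{\mathcal Z(h),1-\|h\|^2\}\,\mathcal H(dh).$$
Here $\mathcal Z$ is an independent centered Gaussian process with covariance $h\cdot h'$. The limit $Q$ is independent of $t$ and has mean $N(0,1)$. Because every component has variance at least $c_5$,
$$Q=Q^\circ*N(0,c_5)\tag{F.3}$$
for a random probability measure $Q^\circ$.

*Step 4: adding one observation.* Let $\psi$ be bounded and continuous on $\mathbb R^2$, and consider
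$$I_n=E\big\langle\psi(w_{n+1}^Tb_*,z_{n+1}^Tu)\big\rangle_{n+1},$$
where the posterior uses $n+1$ observations. We compute its limit in two ways.

By Bayes' rule, $I_n=E\{\langle\psi(t_n,z^Tu)F(x^T\beta)\rangle/\hat\pi_n(x)\}$. Moreover,
$$E\big\langle\big|F(x^T\beta)-1_{\{z^Tu>-t_n\}}\big|\big\rangle\le E\big\langle\min\{1,|w^T(b-b_*)|+C/R\}\big\rangle\to0.\tag{F.4}$$
The ratio is bounded, and $Q$ has a positive density. Hence
$$I_n\to E\int\psi(t,g)\,Q(dg\mid g>-t).\tag{F.5}$$

For the second calculation, work with all $n+1$ observations, and fix $W$ and $\beta$. Tilt the law of $Z$ by $\Lambda(\beta)$. The variables $g_i=z_i^Tu$ are then independent, with densities proportional to $\Phi'(g)F\{R(w_i^Tb+g)\}$. Let $\bar\psi_i(\beta)$ be the tilted mean of $\psi(w_i^Tb_*,g_i)$, and put
$$f=\frac1{n+1}\Big[\sum_i\{\psi(w_i^Tb_*,g_i)-\bar\psi_i(\beta)\}\Big]^2.$$
Hoeffding's inequality gives $E_Z(e^{cf}\Lambda)\le2E_Z\Lambda$, with $c$ depending on $\psi$. By (B.4) and Lemma 2(1), $f$ is controlled at level $0$, and so $E\langle f\rangle=o(n)$. Exchangeability of the observations yields
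$$I_n=\frac1{n+1}\sum_iE\langle\bar\psi_i\rangle_{n+1}+o(1).$$

Typically $\|W(b-b_*)\|^2/n$ is arbitrarily small, $\|Wb_*\|^2\le Cn$ and $R^2\ge c_0p$. The tilted mean is a bounded continuous function of $(w_i^Tb_*,w_i^Tb,1/R)$, including at $1/R=0$. Writing $Q_0=N(0,1)$, we obtain
$$I_n\to E\int\psi(t,g)\,Q_0(dg\mid g>-t).\tag{F.6}$$

*Step 5: identifying the limit.* The limits (F.5) and (F.6) agree for every $\psi$. So for almost every value of $t$ under its limiting law, the measure $E\{Q/Q(-t,\infty)\}$ agrees with $Q_0/\Phi(t)$ on $(-t,\infty)$.

Fix such a value, and let $\mathcal M=E\{Q^\circ/Q(-t,\infty)\}$. This is a positive measure, possibly of infinite mass. By (F.3),
$$\frac{e^{-g^2/(2c_5)}}{\sqrt{2\pi c_5}}\int e^{gm/c_5}e^{-m^2/(2c_5)}\,\mathcal M(dm)=\frac{\Phi'(g)}{\Phi(t)}\quad\text{for almost every }g>-t.$$
The integral is a Laplace transform. By convexity it is finite and continuous throughout $g>-t$, so the equation holds at every such $g$. The measure $N(0,1-c_5)/\Phi(t)$ satisfies the same equation. A positive measure is determined by its Laplace transform on an open interval where that transform is finite. Therefore $\mathcal M=N(0,1-c_5)/\Phi(t)$.

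Comparing total masses gives
$$E\frac1{Q(-t,\infty)}=\frac1{\Phi(t)}=\frac1{EQ(-t,\infty)}.$$
Equality in Jensen's inequality forces $Q(-t,\infty)=\Phi(t)$ almost surely. By (F.4), $\hat\pi_n(x)-\Phi(t_n)\to0$ in probability along the chosen subsequence. The original subsequence was arbitrary and the difference is bounded, so the theorem follows. ∎

### G. Proof of Theorem 4

With probability tending to one, $\|W\|\le C\sqrt n$, and the singular values of $Z$ lie within $2\sqrt n$ of $\sqrt d$ (Vershynin 2018, Section 7.3). Since $X=(W,\;WB^T+Z\Omega^{1/2})$, the eigenvalues of $XX^T$ then lie in $[cp,Cp]$. We work on this event.

*Part 1.* The quantities $b$ and $q$, and the event $X\beta>0$, do not change when a draw is multiplied by a positive number. We may therefore compute their prior laws with $\gamma=1$. The normal vector $X\beta$ then has a covariance matrix of bounded condition number. Comparing its density with a spherical one gives $\Pi(X\beta>0)\ge e^{-Cn}$. Hence $m_n\ge2^{-n}\Pi(X\beta>0)\ge e^{-Cn}$.

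With $\gamma=1$, we have $R^2\ge cp$ except with prior probability $e^{-cp}$. The vector $Rb\in\mathbb R^s$ is centered normal with bounded covariance. Given $\beta'$, the variable $Rq$ is centered normal with bounded variance. Thus for $0<t\le1$,
$$\Pi^{\otimes2}(\|b\|>t\text{ or }|q|>t)\le e^{Cs-cpt^2}.$$
Take $t^2=C'n/p$ with $C'$ large, and divide by $m_n^2$. The posterior probability of the same event is then at most $e^{-n}$. The conclusion follows from (A.5) and $|F_R(w^Tb)-1/2|\le\min(1,|w^Tb|)$.

*Part 2.* The mode minimizes
$$\sum_i\log(1+e^{-x_i^T\beta})+\sum_j\phi_j(\beta_j),\qquad\text{where}\quad c\min(t^2,1)\le\phi_j(t)\le Ct^2.$$
At $\beta=(\log p)X^T(XX^T)^{-1}\mathbf 1$, this objective is at most $Cn\log^2p/p$, which tends to zero. Hence $\sum_j\min(\hat\beta_j^2,1)\to0$, and so $\|\hat\beta\|\to0$. Finally, $\|E(xx^T)\|\le C$ gives
$$E_x\{F(x^T\hat\beta)-1/2\}^2\le C\|\hat\beta\|^2\to0.\qquad∎$$
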